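# A short proof of the 4/9 bound for the unconstrained two-dimensional knapsack problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Fayard and Zissimopoulos showed that their strip algorithm for the unconstrained two-dimensional knapsack problem obtains at least 4/9 of the optimum, for pieces of fixed orientation whose profit is their area. We give a short proof which does not examine the cuts of an optimal pattern. Under the same assumptions it yields the ratio $\frac12(1-\varepsilon)^2$ when the one-dimensional knapsacks are solved within $1-\varepsilon$. This is 1/2 for exact knapsacks and exceeds 4/9 for $\varepsilon\le 1/18$. The bound also holds against patterns which are not of guillotine type.

*Keywords:* Two-dimensional knapsack; Cutting stock problems; Strip patterns; Approximation algorithms

## 1. Introduction

A rectangular plate is to be cut into smaller rectangles, chosen from a list of sizes, and each size may be used as often as desired. Which pattern wastes the least material? Problems of this kind arise when columns are generated for the linear programming formulation of cutting stock problems. Gilmore and Gomory [6] showed that one-dimensional knapsacks suffice to optimize over patterns made of parallel strips. It is natural to ask how much is lost by allowing only these patterns.

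Fayard and Zissimopoulos [4, Theorem 2] proved that an algorithm which tries both strip directions has approximation ratio at least 4/9. Their proof starts from a normalized optimal guillotine pattern and depends on the largest number $k$ of times that a piece fits along a side of the plate. A structural lemma covers $k\le2$, several sub-cases on the positions of the first cuts cover $k=3$, and $k\ge4$ is treated by analogy. Later, for the version in which the available rectangles are listed individually, approximation schemes for maximizing the packed area were given by Bansal et al. [2] and, for two-stage patterns, by Caprara, Lodi and Monaci [3]. Those results concern different algorithms. We know of no other published proof of the bound in [4].

In this paper we replace the analysis of cuts by one alternative. If all pieces are taller than a third of the plate, or all are longer than a third of it, two parallel lines meet every piece of an optimal pattern. Otherwise, copies of one low piece and one narrow piece cover more than half of the plate. Either way, some strip pattern has at least half of the optimal value. The margin between 1/2 and 4/9 then pays for solving the knapsacks approximately.

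The ingredients are familiar. Inequality (1) below is the estimate behind Lemma 1 of [4], and the errors of the two levels of knapsacks are combined as in Lemma 2(iv) there. Both steps are proved here. Meeting rectangles with parallel lines and keeping the better of two classes is a device used by Agarwal, van Kreveld and Suri [1] for map labelling. A related argument, which keeps either the wide or the tall pieces, is recalled by Gálvez et al. [5]. Our contribution is the alternative above and the pattern built from two pieces.

Section 2 states the problem, Section 3 recalls the algorithm, and Section 4 contains the proof.

## 2. The Unconstrained Two-Dimensional Knapsack Problem

We are given a plate of length $L$ and height $H$, and pieces $(l_i,h_i)$, $i=1,\dots,m$. Pieces which do not fit are discarded, so $0<l_i\le L$ and $0<h_i\le H$. A *pattern* places any number of copies of these pieces in the plate, parallel to its sides, without rotation and with disjoint interiors. Its *value* is the area they cover. Thus the profit of piece $i$ is $l_ih_i$, as in Theorem 2 of [4].

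Let $V^*$ be the largest value of a pattern. In [4] the maximum is taken only over guillotine patterns, which are those obtainable by successive edge-to-edge cuts. That maximum is at most $V^*$, so a guarantee relative to $V^*$ applies to it too.

A *horizontal strip* is a row of pieces standing side by side, of total length at most $L$. Its height is that of its tallest piece. *Vertical strips* are defined by exchanging lengths and heights. A *strip pattern* consists either of horizontal strips of total height at most $H$, or of vertical strips of total length at most $L$. Every strip pattern is a guillotine pattern.

## 3. The algorithm

We recall the approximation algorithm of [4, Section 5]. Fix $0\le\varepsilon<1$. Each knapsack below is solved *within* $1-\varepsilon$, that is, by any method which returns a feasible solution worth at least $1-\varepsilon$ times the optimum. For $\varepsilon>0$ this can be done in time polynomial in the input size and $1/\varepsilon$ [7], a fact needed only for the running time.

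### 3.1. Strips generation

Let $\beta_1,\dots,\beta_r$ be the distinct heights of the pieces. For each $j$, a horizontal strip of height at most $\beta_j$ is obtained from the knapsack

$$
\max\Big\{\sum_{i:\,h_i\le\beta_j} l_ih_i\,x_i \;:\; \sum_{i:\,h_i\le\beta_j} l_i x_i\le L,\quad x_i\ge0 \text{ integer}\Big\}. \tag{$K_j$}
$$

Let $F_j$ be the value of the solution found.

### 3.2. Filling the plate

Copies of these strips are stacked according to the knapsack

$$
\max\Big\{\sum_{j=1}^r F_j\,y_j \;:\; \sum_{j=1}^r \beta_j y_j\le H,\quad y_j\ge0\text{ integer}\Big\}. \tag{$K$}
$$

Both steps are repeated with vertical strips. The algorithm returns the better of the two patterns, whose value we denote by $V$.

## 4. Performance bounds for the approximation algorithm

**Lemma 1.** *If some strip pattern has value $A$, then $V\ge(1-\varepsilon)^2A$.*

**Proof.** By symmetry, assume that its strips are horizontal, and let $y_j$ of them have height $\beta_j$. Each strip of height $\beta_j$ is feasible for $(K_j)$, so $F_j$ is at least $1-\varepsilon$ times its value. Hence $(y_j)$ is a feasible solution of $(K)$ worth at least $(1-\varepsilon)A$, and $(K)$ is solved within $1-\varepsilon$. □

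We also use an elementary estimate. If a segment of size $t$ fits at least $k\ge1$ times into a segment of size $s$, then $n=\lfloor s/t\rfloor$ satisfies $n\ge k$ and $(n+1)t>s$. Therefore

$$
\lfloor s/t\rfloor\,t\;>\;\frac{n}{n+1}\,s\;\ge\;\frac{k}{k+1}\,s. \tag{1}
$$

**Theorem 1.** *For every instance with unlimited copies, fixed orientations and profit equal to area, the algorithm with knapsacks solved within $1-\varepsilon$ gives*

$$
V\ge\tfrac12(1-\varepsilon)^2\,V^*.
$$

*In particular, $V>\frac49V^*$ whenever $\varepsilon\le\frac1{18}$.*

**Proof.** By Lemma 1 it suffices to find a strip pattern of value at least $\frac12V^*$. Rescaling the axes multiplies all areas by the same factor, so we may take $L=H=1$. Then $V^*\le1$.

*Case 1: all heights exceed $\frac13$, or all lengths do.* By symmetry, assume the former. In an optimal pattern, the interior of every piece meets one of the horizontal lines at heights $\frac13$ and $\frac23$. One of these lines therefore meets the interiors of pieces of total area at least $\frac12V^*$. These pieces occupy disjoint open segments of the line, so their lengths sum to at most 1. Placed side by side, they form a horizontal strip of the required value.

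*Case 2: there are pieces $p$ and $q$, possibly equal, with $h_p\le\frac13$ and $l_q\le\frac13$.* Form one vertical strip by stacking as many copies of $p$ as possible, and another in the same way from $q$. By (1), with $k=3$ and $k=1$ respectively, the $p$-strip is more than $\frac34$ full and the $q$-strip is more than $\frac12$ full.

Place side by side as many $p$-strips as possible. Their total length $w$ exceeds $\frac12$ by (1), and their value exceeds $\frac34w$. If $w\ge\frac23$, this value is more than $\frac12$ and we are done. Otherwise $1-w>\frac13\ge l_q$, so by (1) we can fill more than half of the remaining length $1-w$ with $q$-strips. The total value then exceeds

$$
\frac34\,w+\frac12\cdot\frac{1-w}{2}\;=\;\frac14+\frac w2\;>\;\frac12\;\ge\;\frac12V^*.
$$

The last assertion follows from $\frac12\left(\frac{17}{18}\right)^2=\frac{289}{648}>\frac49$. □

**Remark.** For exact knapsacks, the constant 4/9 alone can be reached even faster. Take $L=H=1$. If some piece has both sides at most $\frac12$, a grid of its copies covers more than $\frac23\cdot\frac23$ by (1), as observed in [4]. Otherwise the interior of every piece in an optimal pattern meets one of the two centre lines of the plate. As in Case 1, one of these lines then yields a strip of value at least $\frac12V^*$; this is the wide-or-tall argument recalled in [5]. With Lemma 1, this version gives $\frac49(1-\varepsilon)^2$, so Theorem 1 is the one to use when $\varepsilon>0$.

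## 5. Conclusions

For unlimited copies, fixed orientations and profit equal to area, some strip pattern always has at least half the value of an optimal pattern, guillotine or not. The theorem of Fayard and Zissimopoulos follows, with any knapsack routine that guarantees 17/18 of the optimum. For such routines the bound 4/9 is not tight. We have not determined the exact worst-case ratio.
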